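# OPTIMALITY SYSTEM PROPER ORTHOGONAL DECOMPOSITION AT EIGENVALUE CROSSINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimality system proper orthogonal decomposition (OS-POD) the reduced space is generated by the controlled trajectory itself. The theory of Kunisch and Volkwein assumes that the POD eigenvalues are simple and that the last retained one, $\lambda_\ell$, stays away from zero for all controls. For parabolic equations with a differentiable, locally monotone nonlinearity we prove existence of solutions without any spectral assumption. We derive a Fritz John system at every local solution with $\lambda_\ell>0$, whatever the multiplicities. A crossing $\lambda_\ell=\lambda_{\ell+1}$ contributes one traceless matrix multiplier with sign conditions. Suppose in addition that the nonlinearity is analytic and that no finite-dimensional invariant subspace of the linear part contains all actuators. Then, for an open dense set of forcing terms and initial values, every global solution has $\lambda_\ell>0$ and a unique normal multiplier. Two examples with $\ell=1$ show that the matrix multiplier is needed on an open set of data, and that normality can fail.

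**Mathematics Subject Classification.** 49K20, 49K27, 35K90, 65M60.

*Keywords and phrases.* Optimal control, proper orthogonal decomposition, multiple eigenvalues, Lagrange multipliers, genericity.

## 1. INTRODUCTION

This paper concerns reduced-order models for control problems of the type

$$\min J(y,u)\quad\text{s.t.}\quad \dot y+\mathcal Ay+\mathcal N(y)=\mathcal Bu+f\ \text{ on }(0,T),\qquad y(0)=y_0 .$$

Proper orthogonal decomposition (POD) replaces the state equation by its Galerkin projection onto the eigenvectors belonging to the $\ell$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_\ell$ of the correlation operator of a trajectory. In the OS-POD method of Kunisch and Volkwein [8], this trajectory is the state of the control being optimized. The eigenvalue problem thereby becomes a constraint.

The main results of [8] are an existence theorem and an optimality system. Both assume that $\lambda_\ell$ has a positive lower bound over all controls, which is hypothesis (H4) there. The optimality system also requires simple eigenvalues at the solution. Hypothesis (H4) fails already for a system that starts at rest and stays there when $u=0$. Simplicity is a condition on the unknown solution, and one might hope that it holds for most data, as it does for most symmetric matrices.

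This hope is false. The requirement that the retained eigenvalues be the largest ones is an inequality constraint, and minimization can make it active. For the heat equation and $\ell=1$ we exhibit an open set of data on which every global solution has $\lambda_1=\lambda_2$ and violates the optimality system of [8]. Keeping the orthonormality conditions as explicit constraints, as suggested in [8] for multiple eigenvalues, does not repair this.

We prove three theorems for differentiable, locally monotone nonlinearities, a class that includes the two-dimensional Navier–Stokes equations.

- A global solution always exists (Theorem 2.1).
- Every local solution with $\lambda_\ell>0$ satisfies a Fritz John system with one additional matrix multiplier. This multiplier is absent if $\lambda_\ell>\lambda_{\ell+1}$, regardless of other multiplicities (Theorem 2.2).
- Under an analyticity condition and a weak condition on the actuators, all global solutions satisfy this system in normal form, with unique multipliers, for $(f,y_0)$ in an open dense set (Theorem 2.3).

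OS-POD was combined with a posteriori estimates for constrained linear-quadratic problems in [5, 14], and its convergence was studied by Kunisch and Müller [7]. We know of no earlier optimality system for OS-POD that is valid at a crossing.

The reduction of an eigenvalue cluster to a small matrix is classical [6], and matrix multipliers are familiar from eigenvalue optimization [4, 11]. There the problem depends on eigenvalues, which are Lipschitz functions of the operator. Here the cost depends on an eigenspace, which is discontinuous at a crossing.

The proof of Theorem 2.3 adapts a strategy from sub-Riemannian geometry. Rifford and Trélat [10] obtained normal minimizers at points where the value function has a subgradient. Agrachev [1] combined this with a constant rank argument and Sard's theorem, and Barilari and Boarotto [2] treated value functions that are only lower semicontinuous. In our problem the constraint itself changes with the multiplicity. We also need a density result for regular crossings (Lemma A.4), which rests on causality and on spectrum-preserving deformations of the trajectory.

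Section 2 states the problem and the theorems. Section 3 contains the examples. The remaining proofs are collected in the Appendix.

## 2. EXISTENCE AND OPTIMALITY CONDITIONS

Let $V\subset H\subset V^*$ be a Gelfand triple of infinite-dimensional separable real Hilbert spaces, with $V$ compactly embedded in $H$ and duality pairing $\langle\cdot,\cdot\rangle$. Let $\mathcal A:V\to V^*$ be bounded and symmetric, with $\langle\mathcal Av,v\rangle\ge\alpha\|v\|_V^2$ for some $\alpha>0$. Let $\mathcal Bv=\sum_{j=1}^m v_jb_j$ with $b_j\in V^*$, so that boundary actuators are allowed. Omitting the interval $(0,T)$, we set

$$U=L^2(\mathbb R^m),\quad W=L^2(V)\cap H^1(V^*),\quad Y=L^2(V)\cap C(H),\quad \mathcal D=L^2(V^*)\times H .$$

For $u\in U$ and data $\omega=(f,y_0)\in\mathcal D$, the state $y=y(u,\omega)\in W$ solves

$$\rho(y):=\dot y+\mathcal Ay+\mathcal N(y)-\mathcal Bu-f=0,\qquad y(0)=y_0. \tag{2.1}$$

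The following two assumptions are in force throughout.

**(A1)** $\mathcal N\in C^1(V;V^*)$, and $y\mapsto\mathcal N(y(\cdot))$ is $C^1$ from $Y$ to $L^2(V^*)$ with derivative $h\mapsto \mathcal N'(y(\cdot))h(\cdot)$.

**(A2)** There is a nondecreasing function $c\ge0$ such that, for all $v,w\in V$,

$$\langle\mathcal N(v)-\mathcal N(w),v-w\rangle\ge-\tfrac\alpha2\|v-w\|_V^2-c(\|w\|_H)(1+\|w\|_V^2)\|v-w\|_H^2 .$$

Condition (A2) is local monotonicity in the sense of [9]. The two assumptions take the place of (H1)–(H3) in [8], and are not implied by them. They hold for the two-dimensional Navier–Stokes equations and for the Burgers equation, with homogeneous Dirichlet or periodic boundary conditions.

For a finite-dimensional subspace $\mathcal S\subset V$, the Galerkin solution $y^{\mathcal S}\in H^1(\mathcal S)$ is defined by requiring that $\rho(y^{\mathcal S})(t)$ and $y^{\mathcal S}(0)-y_0$ vanish on $\mathcal S$. Both $y$ and $y^{\mathcal S}$ exist and are unique (Lemma A.1).

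Let $X=H$ or $X=V$, and let $\iota:X\to X^*\subset V^*$ be the Riesz map. The correlation operator

$$\mathcal R(y)\phi=\int_0^T\langle y(t),\phi\rangle_X\,y(t)\,dt$$

is selfadjoint and nonnegative on $X$, and compact from $X$ to $V$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots\ge0$. A *POD space* of $y$ is a subspace of $V$ spanned by $X$-orthonormal eigenvectors $\psi_1,\dots,\psi_\ell$ for $\lambda_1,\dots,\lambda_\ell$. Thus we use the leading eigenvectors, as in [8, (1.1) and (2.3)].

Fix $\ell\ge1$, $\beta>0$, $z\in L^2(H)$ and a symmetric positive definite matrix $\mathbf R$. The OS-POD problem is

$$\begin{cases}\min\ J(u,\mathcal S)=\dfrac\beta2\|y^{\mathcal S}-z\|_{L^2(H)}^2+\dfrac12\displaystyle\int_0^Tu^T\mathbf Ru\,dt\\[2mm] \text{subject to } u\in U,\ \ \mathcal S\text{ is a POD space of }y(u,\omega).\end{cases}\tag{$\mathbf P^\ell$}$$

We write $\mathcal S_n\to\mathcal S$ if suitable bases converge in $V$. Local solutions refer to this convergence and to the norm of $U$.

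**Theorem 2.1.** *Under (A1) and (A2), problem $(\mathbf P^\ell)$ has a global solution for every $\omega\in\mathcal D$. At any feasible pair with $\lambda_\ell=0$, the reduced state equals the full state.*

We turn to the optimality system. Let $(u,\mathcal S)$ be feasible, with state $y$ and $\lambda_\ell>0$. Write $\mathcal R=\mathcal R(y)$ and $y^\ell=y^{\mathcal S}=\sum_i x_i\psi_i$. The reduced adjoint state $q=\sum_i q_i\psi_i\in H^1(\mathcal S)$ is defined by

$$\rho^*:=-\dot q+\mathcal Aq+\mathcal N'(y^\ell)^*q+\beta(y^\ell-z)\ \text{ vanishes on }\mathcal S,\qquad q(T)=0. \tag{2.2}$$

The derivative of the cost with respect to $\psi_i$ will turn out to be

$$\mathcal G_i=\int_0^T\big(q_i\,\rho(y^\ell)+x_i\,\rho^*\big)\,dt+q_i(0)\big(y^\ell(0)-y_0\big)\in V^*. \tag{2.3}$$

By construction, $\mathcal G_i$ vanishes on $\mathcal S$.

For $g\in L^2(V^*)$, let $p[g]\in L^2(V)$ be the solution of $-\dot p+\mathcal Ap+\mathcal N'(y)^*p=g$, $p(T)=0$, in the sense that

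$$\int_0^T\langle\dot h+\mathcal Ah+\mathcal N'(y)h,\,p\rangle\,dt=\int_0^T\langle g,h\rangle\,dt\quad\text{for all }h\in W\text{ with }h(0)=0. \tag{2.4}$$

The *crossing space* of $y$ is

$$E=E(y)=\begin{cases}\ker(\mathcal R-\lambda_\ell)&\text{if }\lambda_\ell=\lambda_{\ell+1},\\ \{0\}&\text{if }\lambda_\ell>\lambda_{\ell+1}.\end{cases}$$

Let $\operatorname{Sym}_0(E)$ denote the traceless $X$-selfadjoint operators on $E$, extended by zero on the $X$-orthogonal complement. The *defect* of $y$ is

$$\delta(y)=\dim\{M\in\operatorname{Sym}_0(E):\ \mathcal B^*p[\iota My]=0\}.$$

We call $y$ *regular* if $\delta(y)=0$. This is automatic if $\lambda_\ell>\lambda_{\ell+1}$. At a double eigenvalue it can be checked with two adjoint solves.

**Theorem 2.2.** *Assume (A1) and (A2), and let $(u,\mathcal S)$ be a local solution of $(\mathbf P^\ell)$ with $\lambda_\ell>0$.*

(i) *For $i=1,\dots,\ell$ there is exactly one $\mu_i\in V^*$ that vanishes on $\ker(\mathcal R-\lambda_i)$ and satisfies*

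$$\langle\mu_i,(\lambda_i-\mathcal R)\phi\rangle=\langle\mathcal G_i,\phi\rangle\quad\text{for all }\phi\in V. \tag{2.5}$$

(ii) *There exist $\sigma\in\{0,1\}$ and $M\in\operatorname{Sym}_0(E)$, not both zero, such that*

$$\langle M\phi,\phi\rangle_X\ge0\ \text{ for }\phi\in E\cap\mathcal S,\qquad\langle M\phi,\phi\rangle_X\le0\ \text{ for }\phi\in E\cap\mathcal S^\perp, \tag{2.6}$$

$$p=p\Big[\iota My-\sigma\sum_{i=1}^\ell\big(\langle\mu_i,y\rangle\,\iota\psi_i+\langle y,\psi_i\rangle_X\,\mu_i\big)\Big], \tag{2.7}$$

$$\sigma\,\mathbf Ru=\mathcal B^*(\sigma q+p). \tag{2.8}$$

(iii) *If $y$ is regular, then $\sigma=1$ and $M$ is unique. In particular, $\lambda_\ell>\lambda_{\ell+1}$ implies $\sigma=1$ and $M=0$.*

By the *equality-constrained system* we mean (2.2), (2.5), (2.7) and (2.8) with $\sigma=1$ and $M=0$, where $\mu_i$ is only required to vanish on $\psi_i$. It expresses stationarity of the Lagrangian of [8], and up to a sign in the adjoint source it is the system of [8, Theorem 2.3]. The normalization multipliers $\eta_i$ appearing there are zero, because $\langle\mathcal G_i,\psi_i\rangle=0$. Remark A.6 shows that (i) and (ii) also hold in the setting of [8], so that Theorem 2.2 extends that theorem.

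To exclude the cases $\sigma=0$ and $\lambda_\ell=0$ for generic data we use two further assumptions.

**(A3)** The map $y\mapsto\mathcal N(y(\cdot))$ is real analytic from $Y$ to $L^2(V^*)$.

**(A4)** No finite-dimensional subspace of $V$ that is invariant under $\mathcal A_0=\mathcal A+\mathcal N'(0)$ contains all of $b_1,\dots,b_m$.

The equations named above satisfy (A3). If $\mathcal N'(0)=0$, then (A4) says that some $b_j$ is not a finite linear combination of eigenfunctions of $\mathcal A$.

**Theorem 2.3.** *Assume (A1)–(A4). There is an open dense set $\mathcal O\subset\mathcal D$ such that, for $(f,y_0)\in\mathcal O$, every global solution of $(\mathbf P^\ell)$ has $\lambda_\ell>0$ and a regular state. Each of these solutions satisfies (2.5)–(2.8) with $\sigma=1$ and a unique $M$.*

We do not claim a multiplier rule when $\lambda_\ell=0$. Also, Theorem 2.3 concerns global solutions and makes no assertion about a prescribed datum such as $f=0$.

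## 3. EXAMPLES

In both examples $\ell=m=1$, $X=H$, $\mathbf R=1$ and $f=0$. The states lie in a fixed finite-dimensional space of smooth functions, and $\lambda_1\ge1$ for all controls. Hence (H1)–(H4) of [8] hold, as do (A1)–(A3). Norms and inner products of scalar functions of time are those of $L^2(0,T)$, the latter written $(\cdot,\cdot)$.

### 3.1. A crossing that persists under perturbation

Consider the heat equation on a square with Dirichlet conditions, so that $\mathcal N=0$. Let $e_1,e_2$ be orthonormal eigenfunctions with the same eigenvalue $\kappa$. Take $b_1=e_1$ and $y_0=\gamma e_2$, where $\chi(t)=\gamma e^{-\kappa t}$ has norm one. Then

$$y=we_1+\chi e_2,\qquad w(t)=(Gu)(t)=\int_0^te^{-\kappa(t-s)}u(s)\,ds .$$

The operator $G$ is injective and has dense range. Choose $\eta\ne0$ orthogonal to $\chi$ and to $GG^*\chi$. Put $u^*=G^*\eta$ and $\varphi=Gu^*$, and scale $\eta$ so that $\|\varphi\|=1$. Then $\varphi\perp\chi$. Finally, let

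$$\beta\ge4\|\eta\|,\qquad z=\big(\tfrac12\varphi+\tfrac1\beta\eta\big)e_1 .$$

For $\psi=\cos\theta\,e_1+\sin\theta\,e_2$, the Galerkin solution is $x\psi$ with $x=w\cos\theta+\chi\sin\theta$. Since $(u,u^*)=(w,\eta)$, there is a constant $c_0$ such that

$$\tfrac2\beta J=c_0+\|x\|^2-\cos^2\theta\,(w,\varphi)+\tfrac2\beta\sin^2\theta\,(w,\eta)+\tfrac1\beta\|u-u^*\|^2. \tag{3.1}$$

At a feasible pair we have $\|x\|^2=\lambda_1\ge\max\{1,\|w\|^2\}$. Therefore

$$\tfrac2\beta J-c_0\ \ge\ \lambda_1-\sqrt{\lambda_1}\big(1-\tfrac12\sin^2\theta\big)+\tfrac1\beta\|u-u^*\|^2\ \ge\ \tfrac12\sin^2\theta+\tfrac1\beta\|u-u^*\|^2 .$$

The pair $(u^*,\operatorname{span}e_1)$ is feasible and has $\frac2\beta J=c_0$, so it is the unique global solution. It satisfies $\lambda_1=\lambda_2=1$.

Its state is regular. Indeed, $\mathcal B^*p[\iota My]=0$ means $G^*(M_{11}\varphi+M_{12}\chi)=0$, which forces $M=0$.

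Along $u=(1+t)u^*$ the vector $e_1$ remains an eigenvector, and (3.1) gives

$$\frac d{dt}J\big((1+t)u^*,\operatorname{span}e_1\big)\Big|_{t=0}=\frac\beta2>0 . \tag{3.2}$$

Only the ordering of the eigenvalues prevents a decrease of the cost. This situation is stable.

**Proposition 3.1.** *For all $(f,y_0,z,b_1)$ in a neighborhood of these data in $L^2(V^*)\times H\times L^2(H)\times V^*$, every global solution has $\lambda_1=\lambda_2>0$ and a regular state. Its multiplier satisfies $\langle M\psi_1,\psi_1\rangle_H>0$, and the equality-constrained system has no solution at it.*

The neighborhood contains actuators satisfying (A4). Hence Theorem 2.3 would be false without the multiplier $M$.

### 3.2. A solution that is not normal

Consider

$$y_t+y_{xxxx}+y_{xx}+y_x=u(t)\,e_0$$

with $2\pi$-periodic boundary conditions and $T=\pi$. Here $V=H^2_{\rm per}$, $\mathcal A=\partial_x^4+1$ and $\mathcal N=\partial_x^2+\partial_x-1$. Let $e_0,e_1,e_2$ be the $L^2$-normalized multiples of $1,\cos x,\sin x$. For $y_0=\varepsilon e_0+\sqrt{2/\pi}\,e_1$ the state is

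$$y=we_0+\chi_1e_1+\chi_2e_2,\qquad w=\varepsilon+\int_0^tu\,ds,\qquad(\chi_1,\chi_2)=\sqrt{2/\pi}\,(\cos t,\sin t).$$

The functions $\chi_1,\chi_2$ are orthonormal. On the span of $e_0,e_1,e_2$,

$$\mathcal R=\begin{pmatrix}\|w\|^2&c^T\\c&I_2\end{pmatrix},\qquad c=\big((w,\chi_1),(w,\chi_2)\big)^T=c^0+Cu .$$

The map $C:U\to\mathbb R^2$ is onto, and $c^0$ is a nonzero multiple of $(0,1)^T$.

Put $\nu=-(CC^*)^{-1}c^0$ and $u^*=C^*\nu\neq0$, so that $c(u^*)=0$. Fix $\varepsilon>0$ so small that $\|u\|\le\|u^*\|$ implies $\|w\|\le\frac12$. Identify $\mathbb R^2$ with $\operatorname{span}\{e_1,e_2\}$, and let $\psi^*$ be a unit vector orthogonal to $\nu$.

Since $\nu\cdot c^0<0$, we have $\nu_2\ne0$, and hence $x_*=\langle y_0,\psi^*\rangle_H\ne0$. The Galerkin solution on $\operatorname{span}\psi^*$ is the constant $x_*\psi^*$. We take $z=x_*\psi^*$ and $\beta>6|\nu|/(\pi x_*^2)$.

**Proposition 3.2.** *The pair $(u^*,\operatorname{span}\psi^*)$ is the unique global solution. Conditions (2.7) and (2.8) hold there only with $\sigma=0$.*

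*Proof.* The pair is feasible and has cost $J^*=\frac12\|u^*\|^2$. Consider a feasible pair with cost $J\le J^*$ and unit eigenvector $\psi=\psi^0e_0+\psi'$, where $\psi'\in\mathbb R^2$. Then $|c|\le\|w\|\le\frac12$ and $1\le\lambda_1\le\frac94$. The eigenvalue equations read

$$c\cdot\psi'=(\lambda_1-\|w\|^2)\psi^0,\qquad\psi^0c=(\lambda_1-1)\psi' .$$

The first gives $|\psi^0|\le|\psi'|$, so $|\psi'|^2\ge\frac12$. If $\psi^0\neq0$, the second shows that $c$ is parallel to $\psi'$. If $\psi^0=0$, then $\lambda_1=1$, which forces $c=0$. In either case

$$c=(\lambda_1-\|w\|^2)\,\psi^0\psi'/|\psi'|^2 .$$

With $d^2=1-\langle\psi,\psi^*\rangle_H^2=(\psi^0)^2+(\psi'\cdot\nu)^2/|\nu|^2$, this yields $|\nu\cdot c|\le3|\nu|d^2$. Moreover $\|y^\ell-z\|_{L^2(H)}^2\ge\pi x_*^2d^2$ and $(u^*,u-u^*)=\nu\cdot c$. Consequently

$$J-J^*\ge\big(\tfrac\pi2\beta x_*^2-3|\nu|\big)d^2+\tfrac12\|u-u^*\|^2,$$

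which proves the first claim.

At the solution $y^\ell=z$, so $q$, $\mathcal G_1$ and $\mu_1$ vanish. The function $My$ takes values in $E=\operatorname{span}\{e_1,e_2\}$, whereas the control acts only on $e_0$. Hence $\mathcal B^*p=0$, and (2.8) reduces to $\sigma u^*=0$. $\square$

## APPENDIX

### A.1. The state equation and existence

In the next two lemmas we also allow $\mathcal S=V$, with $y^V=y$. We denote by $\mathcal S^*$ the dual of $(\mathcal S,\|\cdot\|_V)$, and by $P_{\mathcal S}$ the $H$-orthogonal projection onto the closure of $\mathcal S$.

**Lemma A.1.** *The solution $y^{\mathcal S}$ exists and is unique. For every $w\in W$ with values in $\mathcal S$,*

$$\|y^{\mathcal S}-w\|_Y\le C\big(\|\rho(w)\|_{L^2(\mathcal S^*)}+\|P_{\mathcal S}(w(0)-y_0)\|_H\big), \tag{A.1}$$

*where $C$ depends on a bound for $\|w\|_Y$ but not on $\mathcal S$. The map $e(y)=(\dot y+\mathcal Ay+\mathcal N(y),y(0))$ is a $C^1$ diffeomorphism of $W$ onto $\mathcal D$. The Galerkin solution is a $C^1$ function of $u$, $\omega$ and a basis of $\mathcal S$. Under (A3) these maps are analytic.*

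*Proof.* For any solution, (A.1) follows by testing the difference of the equations with $y^{\mathcal S}-w$ and using (A2) and Gronwall's lemma. This gives uniqueness.

Putting $v=w+th$ in (A2) and letting $t\to0$ gives the same inequality for $\langle\mathcal N'(w)h,h\rangle$. Hence the operators

$$h\mapsto\big(\dot h+\mathcal Ah+s\mathcal N'(y)h,\ h(0)\big),\qquad0\le s\le1,$$

satisfy a uniform a priori estimate in $Y$, and then by (A1) in $W$. For $s=0$ we have an isomorphism $W\to\mathcal D$. By the method of continuity, $e'(y)$ is an isomorphism. Thus $e$ has open range, and (2.4) is uniquely solvable.

If $e(y_n)$ converges, then (A.1) with $w=0$ shows that $y_n$ is bounded in $Y$. With $w=y_{n'}$ it shows that $y_n$ is Cauchy in $Y$. So $\mathcal N(y_n)$ converges, and $y_n$ converges in $W$. The range of $e$ is therefore also closed, and $e$ is onto.

The same argument applies on a finite-dimensional $\mathcal S$. The remaining claims follow from the implicit function theorem. $\square$

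**Lemma A.2.** *Let $u_n\rightharpoonup u$ in $U$ and $\omega_n\to\omega$ in $\mathcal D$, with states $y_n$ and $y$.*

(a) *$y_n\to y$ in $Y$.*

(b) *Let $\mathcal S$ have the basis $\psi_1,\dots,\psi_r$. Let $\mathcal S_n$ be finite-dimensional and contain vectors $\psi_i^n\to\psi_i$ in $V$. If $\dim\mathcal S_n=r$, or if $y$ takes values in $\mathcal S$, then $y_n^{\mathcal S_n}\to y^{\mathcal S}$ in $Y$.*

*Proof.* In case (a) put $\mathcal S_n=V$. Let $\hat w_n$ be the solution on $\mathcal S_n$ of $\dot w+\mathcal Aw=\mathcal B(u_n-u)$, $w(0)=0$. Then

$$\tfrac12\|\hat w_n(t)\|_H^2+\int_0^t\langle\mathcal A\hat w_n,\hat w_n\rangle\,ds=\int_0^t(u_n-u)\cdot\mathcal B^*\hat w_n\,ds .$$

If all $b_j$ belong to $H$, testing with the time derivative bounds $\hat w_n$ in $H^1(H)$, so $\mathcal B^*\hat w_n$ is bounded in $H^1(\mathbb R^m)$. Since $\int_0^t(u_n-u)\,ds\to0$ uniformly, integration by parts shows that the right side tends to zero uniformly in $t$. Hence $\hat w_n\to0$ in $Y$. This extends to $b_j\in V^*$ by density, because $\|\hat w_n\|_Y\le C\max_j\|b_j\|_{V^*}$.

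For (a), apply (A.1) with $w=y+\hat w_n$. The residual is $\mathcal N(y+\hat w_n)-\mathcal N(y)+f-f_n$, which tends to zero.

For (b), write $y^{\mathcal S}=\sum_ix_i\psi_i$ and take $w=\sum_ix_i\psi_i^n+\hat w_n$. On $\mathcal S_n$, the residual of $w$ agrees with a functional that converges to $\rho(y^{\mathcal S})$ in $L^2(V^*)$. If $y$ takes values in $\mathcal S$, then $y^{\mathcal S}=y$ and this limit is zero. If $\dim\mathcal S_n=r$, the limit vanishes on $\mathcal S$, so its norm in $L^2(\mathcal S_n^*)$ is $O(\max_i\|\psi_i^n-\psi_i\|_V)$. The initial term in (A.1) is treated in the same way. $\square$

**Lemma A.3.** *Let $(u_n,\mathcal S_n)$ be feasible for $\omega_n\to\omega$, with $u_n\rightharpoonup u$. Along a subsequence, the reduced states converge in $Y$ to the reduced state of a pair $(u,\mathcal S)$ that is feasible for $\omega$. If $\lambda_\ell>0$ in the limit, then also $\mathcal S_n\to\mathcal S$.*

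*Proof.* By Lemma A.2(a), $\mathcal R(y_n)\to\mathcal R(y)$ in $\mathcal L(X,V)$, and so $\lambda_i^n\to\lambda_i$. Let $r$ be the number of positive values among $\lambda_1,\dots,\lambda_\ell$.

For $i\le r$, pass to weak limits $\psi_i^n\rightharpoonup\psi_i$ in $X$. The identity $\psi_i^n=\mathcal R(y_n)\psi_i^n/\lambda_i^n$ and compactness give $\psi_i^n\to\psi_i$ in $V$. The limits are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$.

If $r=\ell$, they span a POD space and Lemma A.2(b) applies. If $r<\ell$, then $y$ takes values in their span. Every $\ell$-dimensional $\mathcal S\subset V$ containing this span is a POD space, and $y^{\mathcal S}=y$ by uniqueness. Now the second case of Lemma A.2(b) applies. $\square$

*Proof of Theorem 2.1.* Apply Lemma A.3 to a minimizing sequence and use the weak lower semicontinuity of the control cost. The assertion for $\lambda_\ell=0$ was shown in the preceding proof. $\square$

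Let $\mathcal V(\omega)$ be the optimal value. Comparison with $u=0$, using (A.1) with $w=0$, shows that $\mathcal V$ and the optimal controls are bounded on bounded sets of data. By Lemma A.3, $\mathcal V$ is lower semicontinuous. We also obtain the following compactness property.

**(C)** *If $\omega_n\to\omega$ and $\limsup\mathcal V(\omega_n)\le\mathcal V(\omega)$, then any global solutions for $\omega_n$ have a subsequence with $u_n\to u$ in $U$ and $y_n\to y$ in $W$, where $(u,\mathcal S)$ is a global solution for $\omega$. If $\lambda_\ell(y)>0$, then $\mathcal S_n\to\mathcal S$.*

Indeed, the pair given by Lemma A.3 is optimal. The control costs therefore converge, and weak convergence of the controls becomes strong.

### A.2. The optimality system

We first describe the POD spaces near a state $\bar y$ with $\lambda_\ell>0$. Let $E=E(\bar y)$, and let $F$ be the sum of the eigenspaces for eigenvalues larger than $\lambda_{\ell+1}$.

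For $y$ near $\bar y$ in $L^2(V)$, let $\Pi_F(y)$ and $\Pi_E(y)$ be the spectral projections of $\mathcal R(y)$ that continue the projections onto $F$ and $E$. Each has the form

$$\mathcal R(y)\,\frac1{2\pi i}\oint\zeta^{-1}(\zeta-\mathcal R(y))^{-1}d\zeta$$

with a fixed contour that does not enclose zero. Hence each is analytic in $y$ with values in $\mathcal L(X,V)$.

Let $Q(y):E\to\operatorname{ran}\Pi_E(y)$ be the isometric factor in the polar decomposition of $\Pi_E(y)|_E$. For subspaces $D\subset E$ of dimension $\ell-\dim F$, put

$$\Lambda(y)=Q(y)^*\mathcal R(y)Q(y),\qquad\mathcal S(y,D)=\Pi_F(y)F\oplus Q(y)D .$$

The POD spaces of $y$ are exactly the spaces $\mathcal S(y,D)$ for which $D$ is spanned by leading eigenvectors of $\Lambda(y)$. We call this construction a *chart*. In a chart we write

$$j(u,D,\omega)=J\big(u,\mathcal S(y(u,\omega),D)\big),\qquad s(u,\omega)=\text{traceless part of }\Lambda(y(u,\omega)).$$

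Both functions are $C^1$, and they are smooth under (A3). For $y$ in the chart, $E(y)\subset\operatorname{ran}\Pi_E(y)$, with equality exactly when $s=0$. Where $s=0$, every $D$ is feasible.

Where $s=0$, the terms containing $Q'$ cancel in $\Lambda'$, because $Q^*Q=I$. Thus, for selfadjoint $M$ on $E$,

$$\operatorname{tr}\big(M\Lambda'(y)h\big)=2\int_0^T\langle QMQ^*y,h\rangle_X\,dt. \tag{A.2}$$

This has two consequences at points with $s=0$. By (2.4),

$$\delta(y)=\dim\ker(\partial_us)^*. \tag{A.3}$$

Moreover, $\partial_\omega s$ is onto. Indeed, $\partial_\omega y$ maps onto $W$, and $QMQ^*y=0$ implies $M=0$ since $\lambda_\ell>0$.

*Proof of Theorem 2.2.* Use the chart centered at $y$, and put $D=E\cap\mathcal S$.

*Step 1: derivative of the Galerkin cost.* Regard the cost as a function of $u$ and of the basis $\psi_1,\dots,\psi_\ell$. With the coefficients $q_i$ frozen, add to it the expression

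$$\int_0^T\langle\rho(y^\ell),q\rangle\,dt+\langle y^\ell(0)-y_0,q(0)\rangle_H ,$$

which vanishes identically. Differentiate and integrate by parts in time. The variations of the $x_i$ drop out by (2.2). The derivative in the direction $(v,\psi_1',\dots,\psi_\ell')$ is therefore

$$\int_0^T(\mathbf Ru-\mathcal B^*q)\cdot v\,dt+\sum_{i=1}^\ell\langle\mathcal G_i,\psi_i'\rangle. \tag{A.4}$$

*Step 2: the multipliers $\mu_i$.* We claim that $\mathcal G_i$ vanishes on $\ker(\mathcal R-\lambda_i)$. If $\psi_i\in F$, this kernel lies in $\mathcal S$ and the claim is clear. If $\psi_i\in E$, rotating $\psi_i$ towards a vector of $E\cap\mathcal S^\perp$ preserves feasibility. By optimality and (A.4), $\mathcal G_i$ vanishes on $E\cap\mathcal S^\perp$, and hence on $E$.

By the Fredholm alternative, $\lambda_i-\mathcal R$ is an isomorphism of the $X$-orthogonal complement of its kernel in $V$. This proves (i). Testing (2.5) with $\psi_k$ for $\lambda_k\ne\lambda_i$ shows that $\mu_i$ also vanishes on $\mathcal S$.

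*Step 3: derivative of $j$.* Let $v\in U$ and $h=\partial_uy\,v$. Continue the basis by $\Pi_F(\cdot)\psi_i$ if $\psi_i\in F$, and by $Q(\cdot)\psi_i$ if $\psi_i\in E$. Denote the derivatives in the direction $h$ by $\psi_i'$.

The ranges of $\Pi_F$ and $\Pi_E$ are invariant under the correlation operator. Differentiating this invariance shows that

$$(\lambda_i-\mathcal R)\psi_i'-(\mathcal R'(y)h)\psi_i$$

lies in $F$ in the first case and in $E$ in the second. In both cases $\mu_i$ annihilates it. By (2.5),

$$\langle\mathcal G_i,\psi_i'\rangle=\langle\mu_i,(\mathcal R'(y)h)\psi_i\rangle=\int_0^T\big\langle\langle\mu_i,y\rangle\,\iota\psi_i+\langle y,\psi_i\rangle_X\,\mu_i,\ h\big\rangle\,dt. \tag{A.5}$$

Together, (A.4) and (A.5) give $\partial_uj\,v$.

*Step 4: the ordering constraint.* If $E=\{0\}$, then $\partial_uj=0$, which is (2.8) with $\sigma=1$ and $M=0$. Otherwise split $E=D\oplus D^\perp$ and consider the closed convex cone

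$$\mathcal K=\{\tau I+(S_1\oplus(-S_2)):\ \tau\in\mathbb R,\ S_1\succeq0,\ S_2\succeq0\}.$$

Whenever $\Lambda\in\mathcal K$, the space $D$ is spanned by leading eigenvectors of $\Lambda$. So $u$ is a local minimizer of $j(\cdot,D,\omega)$ subject to $\Lambda(y(\cdot,\omega))\in\mathcal K$. The constraint value at $u$ is $\lambda_\ell I\in\mathcal K\cap(-\mathcal K)$. The dual cone $\mathcal K^*$ consists exactly of the traceless $M$ satisfying (2.6).

Let $\Gamma v=\frac12\Lambda'(y)h$. If $\Gamma U-\mathcal K$ is the whole space of selfadjoint operators on $E$, the regularity condition of Zowe and Kurcyusz [15] holds. Their multiplier theorem then gives $M\in\mathcal K^*$ with $\partial_uj=\Gamma^*M$.

Otherwise $\Gamma U-\mathcal K$ is a proper convex cone in a finite-dimensional space, and so it lies in a half-space. This gives $M\in\mathcal K^*\setminus\{0\}$ with $\Gamma^*M=0$.

In both cases, by (A.2),

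$$\sigma\,\partial_uj\,v=\int_0^T\langle My,h\rangle_X\,dt\quad\text{for all }v\in U,$$

with $\sigma=1$ in the first case and $\sigma=0$ in the second. Insert (A.4) and (A.5), and use (2.4) with $\dot h+\mathcal Ah+\mathcal N'(y)h=\mathcal Bv$. This yields (2.7) and (2.8).

Finally, $\sigma=0$ implies $\mathcal B^*p[\iota My]=0$ with $M\neq0$. The difference of two multipliers with $\sigma=1$ satisfies the same equation. This proves (iii). $\square$

### A.3. Generic regularity

In this subsection (A1)–(A4) are assumed.

**Lemma A.4.** *Let $(u,\mathcal S)$ be feasible for $\omega$, with $\lambda_\ell>0$. There are $\omega_n\to\omega$ and $\mathcal S_n\to\mathcal S$ such that $(u,\mathcal S_n)$ is feasible for $\omega_n$ and has a regular state.*

*Proof.* Let $y$ be the state. We may assume $k=\dim E(y)\ge2$.

*Step 1: a determinant for the linearization at zero.* By (A2), $\mathcal A_0$ satisfies a Gårding inequality. So $-\mathcal A_0$ generates an analytic semigroup on $V^*$ with domain $V$ [13, Section 3.6].

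If the vectors $e^{-t\mathcal A_0}b_j$, for $t>0$ and $j\le m$, spanned a finite-dimensional space, that space would be invariant and would contain all $b_j$. By (A4), the orbit of some $b=b_j$ therefore spans an infinite-dimensional space. Choose linearly independent $\bar\psi_1,\dots,\bar\psi_k$ in this span.

For $v\in C_c^\infty(0,T)$, let $h_v\in C(V)$ solve $\dot h+\mathcal A_0h=vb$, $h(0)=0$. Put $t_j=jT/k$. We claim that the $k^2$ functionals $v\mapsto\langle\bar\psi_i,h_v(t_j)\rangle_X$ are linearly independent.

Suppose that $\sum_j\langle\xi_j,h_v(t_j)\rangle_X=0$ for all $v$, where $\xi_j\in\operatorname{span}\{\bar\psi_i\}$. Let $j$ be the largest index with $\xi_j\ne0$. Controls supported in $(t_{j-1},t_j)$ give $\langle\xi_j,e^{-t\mathcal A_0}b\rangle_X=0$ for $0<t<T/k$. By analyticity this holds for all $t>0$. Since $\xi_j$ lies in the span of the orbit, $\xi_j=0$. This contradiction proves the claim.

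Choose $v_1,\dots,v_{k^2}$ on which these functionals form a nonsingular matrix. Define the continuous function

$$\Delta(\psi,\varphi)=\det\Big[\int_0^T\varphi_j\,\langle\psi_i,h_{v_n}\rangle_X\,dt\Big]_{(i,j),\,n}\qquad\text{on }X^k\times L^2(0,T)^k .$$

Approximating point evaluations by integrals, we see that $\Delta\not\equiv0$. Nonvanishing of $\Delta$ is an open condition and depends only on the spans of the two tuples. So $\Delta$ is nonzero at a pair of orthonormal tuples taken from the dense subspaces

$$X_0=\{\xi\in V:\iota\xi\in V\}\subset X\quad\text{and}\quad H^1(0,T)\subset L^2(0,T).$$

*Step 2: a deformation of $y$.* Let $\psi=(\psi_1,\dots,\psi_k)$ now denote an orthonormal basis of $E(y)$. The functions $\varphi_i=\lambda_\ell^{-1/2}\langle y,\psi_i\rangle_X$ are orthonormal in $L^2(0,T)$.

Approximate $\psi$ and $\varphi$ by orthonormal tuples from $X_0$ and $H^1(0,T)$. Map these to the tuples found in Step 1 by rotations of finite-dimensional subspaces of $X_0$ and $H^1(0,T)$ of dimension larger than $k$. Write the rotations as $e^{K_1}$ and $e^{K_2}$, with $K_1,K_2$ skew-adjoint and zero on the orthogonal complements. Since they are isometries, a sufficiently close approximation gives

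$$\Delta(e^{K_1}\psi,e^{K_2}\varphi)\ne0 .$$

By the definition of $X_0$, the operator $K_1$ extends to a bounded map $V^*\to V$. Acting in time, $K_2$ maps $L^2(V)$ into $H^1(V)$. Both are therefore bounded on $W$, and

$$y_\theta=(1-\theta)\,e^{\theta K_1}e^{\theta K_2}y,\qquad\theta\in\mathbb R,$$

is an analytic curve in $W$. It satisfies $\mathcal R(y_\theta)=(1-\theta)^2e^{\theta K_1}\mathcal R(y)e^{-\theta K_1}$.

For $\theta\neq1$ it follows that $e^{\theta K_1}\mathcal S$ is a POD space of $y_\theta$. The vectors $\psi_i^\theta=e^{\theta K_1}\psi_i$ span $E(y_\theta)$, and

$$\langle y_\theta,\psi_i^\theta\rangle_X=(1-\theta)\sqrt{\lambda_\ell}\,\varphi_i^\theta,\qquad\varphi_i^\theta=e^{\theta K_2}\varphi_i .$$

Let $h_n^\theta$ solve $\dot h+\mathcal Ah+\mathcal N'(y_\theta)h=v_nb$, $h(0)=0$. By (A3), the function

$$d(\theta)=\det\Big[\int_0^T\varphi_j^\theta\,\langle\psi_i^\theta,h_n^\theta\rangle_X\,dt\Big]_{(i,j),\,n}$$

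is analytic on $\mathbb R$. Since $y_\theta=0$ at $\theta=1$, we have $d(1)=\Delta(e^{K_1}\psi,e^{K_2}\varphi)\ne0$. Hence $d(\theta)\ne0$ for all small $\theta\ne0$.

For such $\theta$, suppose that $\mathcal B^*p[\iota My_\theta]=0$, with the adjoint equation taken along $y_\theta$. Then $\int_0^T\langle My_\theta,h_n^\theta\rangle_X\,dt=0$ for all $n$, and $d(\theta)\ne0$ gives $M=0$. So $y_\theta$ is regular. It is the state of $u$ for the data $e(y_\theta)-(\mathcal Bu,0)$, which tend to $\omega$ as $\theta\to0$. $\square$

**Lemma A.5.** *Fix a chart. For all $\omega$ outside a meagre subset of $\mathcal D$, every solution $(u,D,M)$, with $M\in\operatorname{Sym}_0(E)$, of*

$$\Phi(u,D,M,\omega):=\big(\nabla_uj-(\partial_us)^*M,\ s\big)=0 \tag{A.6}$$

*has a regular state.*

*Proof.* We use the parametric form of the Sard–Smale theorem [12]. It states that if zero is a regular value of a smooth map $\Phi$ on a separable Hilbert manifold, and $\Phi(\cdot,\omega)$ is Fredholm, then zero is a regular value of $\Phi(\cdot,\omega)$ for all $\omega$ outside a meagre set.

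The shift $(u,f)\mapsto(u+v,f-\mathcal Bv)$ changes neither the full nor the reduced state. It therefore changes $\Phi$ by $(\mathbf Rv,0)$. Since $\partial_\omega s$ is onto where $s=0$, zero is a regular value of $\Phi$.

For the Fredholm property, fix $D,M,\omega$ and put

$$\phi(u)=j-\tfrac12\int_0^Tu^T\mathbf Ru\,dt-\operatorname{tr}(Ms).$$

By Lemma A.2, $\phi$ is weakly sequentially continuous on small balls. Let $v_n\rightharpoonup0$ with $\|v_n\|\le1$. Then $\phi(u+tv_n)-\phi(u)-t\phi'(u)v_n\to0$ for each small $t$. Taylor's formula, whose remainder is $o(t^2)$ uniformly in $n$, gives $\phi''(u)(v_n,v_n)\to0$. A selfadjoint operator with this property is compact.

Thus the derivative of the first component of $\Phi$ with respect to $u$ is $\mathbf R$ plus a compact operator. The variables $D,M$ and the second component are finite-dimensional, so $\Phi(\cdot,\omega)$ is Fredholm.

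If zero is a regular value of $\Phi(\cdot,\omega)$, then $\partial_us$ is onto at every zero, because $s$ does not depend on $D$ or $M$. Now use (A.3). $\square$

*Proof of Theorem 2.3.* We show that every ball in $\mathcal D$ contains a smaller ball on which the assertion holds.

*Step 1: positivity of $\lambda_\ell$.* Let $R$ bound the optimal controls on the given ball. Choose a point of the ball where $f$ is a step function whose jumps span a space of dimension at least $\ell+m$. Such functions are dense.

Suppose that some control gave $\lambda_\ell=0$ for these data. Then $y\in H^1(V_0)$ for a space $V_0\subset V$ with $\dim V_0<\ell$. By (2.1), $f$ would be continuous modulo $V_0+\operatorname{ran}\mathcal B$. All jumps of $f$ would lie in this space, whose dimension is less than $\ell+m$. This is impossible.

By weak compactness and Lemma A.2(a), there is a smaller ball $O$ on which $\lambda_\ell>0$ for all $\|u\|\le R$.

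*Step 2: approximation by points of continuity.* Since $\mathcal V$ is lower semicontinuous, the set $\mathcal C$ of its points of continuity in $O$ is residual in $O$. We claim:

$$\text{every }\omega\in O\text{ is the limit of points }\omega_n\in\mathcal C\text{ with }\mathcal V(\omega_n)\to\mathcal V(\omega). \tag{A.7}$$

Let $(\tilde u,\tilde{\mathcal S})$ be feasible for $\tilde\omega$, with a regular state. By (A.3) and the implicit function theorem, $s(u',\omega')=0$ has solutions $u'\to\tilde u$ as $\omega'\to\tilde\omega$. Therefore

$$\limsup_{\omega'\to\tilde\omega}\mathcal V(\omega')\le J(\tilde u,\tilde{\mathcal S}). \tag{A.8}$$

Apply this to the approximations of a global solution for $\omega$ given by Lemma A.4. Their costs tend to $\mathcal V(\omega)$. Density of $\mathcal C$ and lower semicontinuity now give (A.7).

*Step 3: a ball of constant type.* Define the *type* of a state to be $(\delta(y),\dim E(y))$, and order types lexicographically.

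Both entries are upper semicontinuous on $\{y\in W:\lambda_\ell>0\}$. For the second, this follows from $E(y_n)\subset\operatorname{ran}\Pi_E(y_n)$ in the chart centered at $y=\lim y_n$. For the first, take orthonormal bases of the spaces that define $\delta(y_n)$ and transport them to $E$ by $Q(y_n)$. A subsequence converges to an orthonormal family in $\operatorname{Sym}_0(E)$. The condition $\mathcal B^*p[\iota My]=0$ passes to the limit, by continuity of $e'(\cdot)^{-1}$.

Let $\tau(\omega)$ be the largest type of a global solution. It exists by (C) and upper semicontinuity. Choose $\omega_0\in\mathcal C$ at which $\tau|_{\mathcal C}$ is smallest, and write $\tau(\omega_0)=(\delta_0,k_0)$.

By (C) and upper semicontinuity, $\tau\le(\delta_0,k_0)$ on a ball $O'\subset O$ around $\omega_0$. Equality holds on $\mathcal C\cap O'$ by minimality. By (A.7), (C) and upper semicontinuity, equality then holds on all of $O'$.

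If $\delta_0=0$, all global solutions for data in $O'$ are regular, and the proof is complete. We assume $\delta_0>0$ and derive a contradiction.

*Step 4: exclusion of a positive defect.* Cover the states with $\lambda_\ell>0$ and $\dim E=k_0$ by countably many charts centered at such states. Choose $\omega\in\mathcal C\cap O'$ outside the union of the corresponding meagre sets from Lemma A.5.

A real-valued lower semicontinuous function on a Hilbert space has proximal subgradients on a dense set [3, Chapter 1, Theorem 3.1]. Hence there are $\omega_n\to\omega$ in $O'$, vectors $\zeta_n$ and constants $C_n$ such that

$$\mathcal V(\omega')\ge\mathcal V(\omega_n)+\langle\zeta_n,\omega'-\omega_n\rangle_{\mathcal D}-C_n\|\omega'-\omega_n\|_{\mathcal D}^2\quad\text{for }\omega'\text{ near }\omega_n .$$

For each $\omega_n$, choose a global solution of type $(\delta_0,k_0)$. By (C), a subsequence converges to a global solution for $\omega$. Its type is at least $(\delta_0,k_0)$, and hence equal to it.

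Take one of the countably many charts that contains the limit state. For large $n$ the solutions are represented in this chart by $(u_n,D_n)\to(u,D)$. Since their crossing spaces have dimension $k_0$, we have $s(u_n,\omega_n)=0$.

If $s(u',\omega')=0$, then $j(u',D_n,\omega')\ge\mathcal V(\omega')$. So $(u_n,\omega_n)$ is a local minimizer of

$$j(u',D_n,\omega')-\langle\zeta_n,\omega'\rangle_{\mathcal D}+C_n\|\omega'-\omega_n\|_{\mathcal D}^2\quad\text{subject to}\quad s(u',\omega')=0 .$$

This constraint is regular, because $\partial_\omega s$ is onto. The Lagrange rule gives $\nabla_uj=(\partial_us)^*M_n$ at $(u_n,D_n,\omega_n)$.

The operators $(\partial_us)^*$ converge, and they have a fixed finite-dimensional domain. By (A.3), their kernels and the kernel of their limit all have dimension $\delta_0$. Their smallest nonzero singular values therefore stay away from zero, and the multipliers $M_n$ of least norm are bounded.

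In the limit we obtain a solution of (A.6) at $\omega$ whose state has defect $\delta_0>0$. This contradicts the choice of $\omega$. Hence $\delta_0=0$, and Theorem 2.2(iii) gives the last assertion of the theorem. $\square$

**Remark A.6.** In the setting of [8, Theorem 2.3], the state equation is differentiated on $W\times U$, and its linearization in $(y,u)$ is assumed to be onto. The solutions $(y,u)$ then form a $C^1$ manifold near the optimum. The proof of Theorem 2.2(i) and (ii) applies on this manifold, with $(h,v)$ ranging over the kernel of the linearization. The closed range theorem provides an adjoint state $p$ satisfying (2.4), (2.7) and (2.8). Neither (A2), nor (H4), nor simplicity of the eigenvalues is needed for this.

### A.4. Stability of the crossing

*Proof of Proposition 3.1.* Consider data converging to those of Section 3.1, and corresponding global solutions $(u_n,\mathcal S_n)$. It suffices to prove the assertions for large $n$.

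Property (C), estimate (A.8) and the semicontinuity of the type remain valid when $z$ and $b_1$ also vary. In (C), the term $(\mathcal B_n-\mathcal B)u_n$ is absorbed into the forcing. The limiting solution is unique and regular, so $(u_n,\mathcal S_n)\to(u^*,\operatorname{span}e_1)$. For large $n$ the states $y_n$ are regular and $\dim E(y_n)\le2$.

In the chart centered at the limit, $\mathcal S_n=\operatorname{span}Q(y_n)d_n$. Here $(d_n,d_n')$ is an orthonormal eigenbasis of $\Lambda(y_n)$, which we may take to converge to $(e_1,e_2)$. For the $n$-th data, put

$$g_n(u)=\langle\Lambda(y(u))d_n,d_n'\rangle_H .$$

Then $g_n(u_n)=0$ and $\nabla g_n(u_n)\to G^*\chi\ne0$. Moreover $(G^*\chi,u^*)=0$. Hence there are $C^1$ curves through $u_n$ in $\{g_n=0\}$ whose tangents $v_n$ tend to $u^*$.

Along such a curve, $Q(y)d_n$ is a unit eigenvector of $\mathcal R(y)$, though not necessarily a leading one. By (3.2), the derivative at $u_n$ of the associated Galerkin cost tends to $\beta/2$.

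Suppose that the equality-constrained system held at $(u_n,\mathcal S_n)$. Differentiate $\mathcal R\psi=\lambda\psi$ along the curve and apply $\mu_1$. Since $\langle\mu_1,\psi_1\rangle=0$, this gives (A.5). By (A.4), (2.4) and (2.8), the derivative of the cost would be zero. So the system has no solution for large $n$.

Theorem 2.2(iii) now shows that $\lambda_1=\lambda_2$, and that (2.5)–(2.8) hold with $\sigma=1$. Suppose that $\langle M\psi_1,\psi_1\rangle_H=0$, and complete $\psi_1$ to an orthonormal basis $\psi_1,\psi_2$ of $E(y_n)$. Since $M$ is traceless, $M=t(\psi_1\otimes\psi_2+\psi_2\otimes\psi_1)$ for some $t\in\mathbb R$. Replacing $\mu_1$ by $\mu_1-t\,\iota\psi_2$ would then solve the equality-constrained system, which is impossible. By (2.6), $\langle M\psi_1,\psi_1\rangle_H>0$. $\square$
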